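# Composite Barzilai–Borwein step sizes with quasi-polynomial iteration complexity on strictly convex quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a gradient method can be when every step size after the first is a weighted mean of the two Barzilai–Borwein (BB) step sizes. We construct weights in $[0,1]$ with the following guarantee in exact arithmetic. On every $n$-dimensional strictly convex quadratic with condition number $\kappa$, and from every starting point, the gradient norm is reduced by a factor $\varepsilon$ within $(nL)^{C\log L}\log(2/\varepsilon)$ iterations, where $L=2+\log\kappa$ and $C$ is an absolute constant. The bound is quasi-polynomial in $n$ and $\log\kappa$, whereas the classical BB steps and the composite step of Li and Wan need a number of iterations proportional to $\kappa$ in the worst case. Our weights use a spectral decomposition recovered from the first gradients, so the result describes the power of composite steps and is not a proposal for a practical solver.

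*Mathematics subject classification*: primary 90C20; secondary 65K05, 90C60.

*Keywords and phrases*: gradient method, composite step size, iteration complexity, ill-conditioned problem.

## 1. Introduction

Gradient methods are widely used for large problems because each iteration is cheap. On ill-conditioned problems their efficiency depends heavily on the step size. The basic model for this dependence is

$$\min f(x)=\tfrac12(x-x_*)^TA(x-x_*),\qquad x\in\mathbb R^n, \tag{1.1}$$

where $n\ge2$ and $A$ is symmetric with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$. We write $\kappa=\lambda_n/\lambda_1$, $L=2+\log\kappa$ and $g_k=\nabla f(x_k)$, and consider the iteration $x_{k+1}=x_k-\alpha_kg_k$.

With $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=g_k-g_{k-1}$, the step sizes of Barzilai and Borwein [1] are

$$\alpha_k^{\rm BB1}=\frac{s_{k-1}^Ts_{k-1}}{s_{k-1}^Ty_{k-1}},\qquad \alpha_k^{\rm BB2}=\frac{s_{k-1}^Ty_{k-1}}{y_{k-1}^Ty_{k-1}}.$$

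Many later step sizes have the composite form

$$\alpha_k=\mu_k\alpha_k^{\rm BB1}+(1-\mu_k)\alpha_k^{\rm BB2},\qquad 0\le\mu_k\le1. \tag{1.2}$$

Examples are the switching rule of Zhou et al. [15], the geometric mean [2] and the family of Dai et al. [4]. Li and Wan [11] sought an optimal weight by comparing two secant residuals, and their choice simplifies to $\mu_k=1/(1+\alpha_k^{\rm BB1}\alpha_k^{\rm BB2})$. They also proved R-linear convergence on (1.1) for arbitrary weights. That theorem does not distinguish good weights from bad ones, so it leaves open what the best weights can achieve.

For the classical steps, convergence is due to Raydan [13] and R-linear convergence to Dai and Liao [5]. Li and Sun [10] obtained the factor $1-1/\kappa$. Yang and Yuan [14] showed that the exact worst-case factor is $(\kappa-1)/(\kappa+1)$, as for steepest descent. Li et al. [9] showed that BB1 fails to converge superlinearly on open sets of problems when $n\ge4$.

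More is known when (1.2) is not imposed. The worst-case rate of conjugate gradients can be approached [12], and Ritz values give finite termination [6]. Suitable cyclic Ritz steps converge superlinearly from almost every point [7]. Kelner et al. [8] treat $r$ well-conditioned eigenvalue clusters, for fixed $r$, in $O(L^{r-1}\log(1/\varepsilon))$ steps. Under (1.2), we know of no published bound that is polynomial or quasi-polynomial in $n$ and $\log\kappa$.

We prove such a bound. In exact arithmetic, Algorithm 1 below obeys (1.2) and gives $\|g_k\|\le\varepsilon\|g_0\|$ on every problem (1.1) whenever

$$k\ge(nL)^{C\log L}\log(2/\varepsilon). \tag{1.3}$$

No assumption is made on the eigenvalues or on $x_0$. The algorithm needs the spectral decomposition of the gradient, which it recovers from at most $n+1$ gradients. We do not obtain a polynomial bound.

A step $1/\lambda_i$ removes an eigencomponent permanently, and the algorithm takes such a step whenever (1.2) permits. The difficulty is that the permitted interval is dictated by the previous gradient. It can be arbitrarily short, and it can jump over the reciprocal eigenvalues. Our main task is to show that, under a suitable rule, the gradient decreases quickly for as long as the interval avoids them.

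Section 2 presents the step size and the algorithm, and Section 3 proves (1.3). Section 4 compares the result with existing weights. Section 5 concludes.

## 2. Composite step size and algorithm

Let $\Pi_\lambda$ be the orthogonal projector onto the eigenspace of $\lambda$. For $S\subset(0,\infty)$, define

$$\rho_k(S)=\sum_{\lambda\in S}\lambda\|\Pi_\lambda g_k\|^2,\qquad m_k=g_k^TAg_k,\qquad \pi_k=\rho_k/m_k .$$

Thus $\pi_k$ is a probability measure. An eigenvalue is *active* at time $k$ if $\Pi_\lambda g_k\ne0$. We call $t_k=1/\alpha_k$ the *root* of step $k$, since

$$d\rho_{k+1}=(1-\lambda/t_k)^2\,d\rho_k .$$

Put $a_k=1/\alpha_k^{\rm BB1}$ and $b_k=1/\alpha_k^{\rm BB2}$. Then

$$\frac1{a_k}=\int\frac{d\pi_{k-1}}{\lambda},\qquad b_k=\int\lambda\,d\pi_{k-1},\qquad \lambda_1\le a_k\le b_k\le\lambda_n, \tag{2.1}$$

and (1.2) says exactly that $t_k\in[a_k,b_k]$.

**Algorithm 1** (Gradient method with composite BB step size)

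*Step 0 (Initialization).* Choose $x_0$ and $\alpha_0\in[1/\lambda_n,1/\lambda_1]$, for example by exact line search. Set $k:=0$.

*Step 1 (Termination).* If $g_k=0$, stop.

*Step 2 (Step size).* If $k\ge1$, set $\alpha_k=1/t_k$ by the first applicable rule.

- (R0) If $g_0,\dots,g_k$ are linearly independent, take $t_k=a_k$.
- (R1) If $[a_k,b_k]$ contains an eigenvalue active at time $k$, take one as $t_k$.
- (R2) If $\pi_{k-1}([b_k,3b_k/2])\ge1/12$, take $t_k=(a_k+7b_k)/8$.
- (R3) Otherwise, take $1/t_k=(7/a_k+1/b_k)/8$.

*Step 3 (Update).* Set $x_{k+1}:=x_k-\alpha_kg_k$ and $k:=k+1$. Go to Step 1.

**Remark 2.1.** All four rules satisfy (1.2), and they depend only on the gradients. Indeed, (R0) ceases to apply at some $k\le n$. The span of the gradients is then invariant under $A$, and $A$ is known on it from $Ag_i=(g_i-g_{i+1})/\alpha_i$. We count iterations only, and assume that this restriction of $A$ is diagonalized exactly.

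Call step $k$ *regular* if steps $k-1$ and $k$ both use (R2) or (R3). In that case the active eigenvalues at times $k-1$, $k$ and $k+1$ are the same, and none lies in $[a_k,b_k]$. Define

$$E_k(\tau)=\int\min\{1,\tau/\lambda\}^4\,d\rho_k,\qquad \theta_k(S)=\min\Big\{\tfrac1{16},\ \min_{\lambda\in S\text{ active}}|1-\lambda/t_k|\Big\}.$$

Every regular root has substantial mass near it, and a root very close to an eigenvalue forces a large decrease.

**Proposition 2.2.** *Let step $k$ be regular.*

1. *Under (R2), $\pi_{k-1}([t_k,12t_k/7])\ge1/12$. Under (R3), $\pi_{k-1}([t_k/7,t_k])\ge1/12$.*
2. *If $t_{k-1},t_k\ge\tau$, then $E_{k+1}(\tau)\le16\,\theta_k(S)\,m_{k-1}$ for every $S$.*

*Proof.* Write $a,b,t,\pi,\theta$ for $a_k,b_k,t_k,\pi_{k-1},\theta_k(S)$.

(1) By (2.1) and Markov's inequality, $\pi(\lambda>3b/2)\le2/3$ and $\pi(\lambda<a/6)\le1/6$. Since $\pi([a,b])=0$, under (R3) we have $\pi([a/6,a])\ge1/12$. Now use $7b/8\le t\le b$ under (R2), and $a\le t\le8a/7$ under (R3).

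(2) Both steps satisfy $|1-\lambda/t_i|\le\max\{1,\lambda/\tau\}$, which settles the case $\theta=1/16$. Let $\theta<1/16$. Under either rule, $|1-\lambda/t|\ge(1-a/b)/8$ for $\lambda\notin[a,b]$. Hence $1-a/b\le8\theta<1/2$, and

$$\frac{E_{k+1}(\tau)}{m_{k-1}}\le\int\Big(1-\frac\lambda t\Big)^2\frac t\lambda\,d\pi=\frac ta-2+\frac bt\le\frac ba-1\le16\theta.\qquad\square$$

## 3. Convergence analysis

The letter $C$ denotes absolute constants that may change from line to line. Four further absolute constants $\beta,C_0,C_1,M$ are fixed in this order, and $C$ may depend on those already fixed.

The idea of the proof is as follows. Before a very long regular step, all the higher components must be very small. We show that a wide spectral interval can lose its mass to this extent only through a root very close to one of its eigenvalues. Each such root forces a decrease, by Proposition 2.2(2). With enough intervals, these decreases outweigh the growth caused by the long step. This accounting is suggested by the simplified model of Dai and Fletcher [3], in which dominant components are removed one at a time.

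### 3.1. A weighted estimate

The first lemma is a quantitative, dimension-free form of the induction over eigenvalues in [5, 13]. It also permits steps that increase every component.

**Lemma 3.1.** *There is an absolute constant $\beta\ge6$ with the following property. Let $\nu_j$ be a measure on a finite set $X\subset(0,\infty)$, and let $d\nu_{k+1}=(1-u/w_k)^2d\nu_k$ for $j\le k<l$, where $w_k\neq0$. Assume that*

1. *if $k>j$ and $w_k>0$, then $\nu_{k-1}((0,9w_k/5])\ge\nu_{k-1}(X)/20$;*
2. *if $w_k<0$, then $(1-u/w_k)^2\le(1+u)^{4/|w_k|}$ on $X$.*

*Put $\delta_k=-\min\{1,1/w_k\}/10$ if $w_k>0$, and $\delta_k=4/|w_k|$ if $w_k<0$. Let $d_j=0$ and $d_{k+1}=\max\{0,d_k+\delta_k\}$. Then*

$$\int u^{-\beta}(1+u)^{-d_l}\,d\nu_l\le C\int u^{-\beta}\max\{1,u/|w_j|\}^2\,d\nu_j .$$

*Proof.* Let $d\omega_k=u^{-\beta}(1+u)^{-d_k}d\nu_k$. Let the gain $G_k$ and the loss $B_k$ be the total masses of the positive and negative parts of $\omega_{k+1}-\omega_k$. We claim that

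$$G_k\le\tfrac12(B_{k-1}+B_k),\qquad j<k<l. \tag{3.1}$$

Summing gives $\omega_l(X)\le\omega_{j+1}(X)+\frac12\omega_j(X)$ for $l>j$, which implies the lemma. The case $l=j$ is trivial.

If $w_k<0$, then $G_k=0$ by assumption (2). Let $w=w_k>0$ and $r=u/w$. By Bernoulli's inequality, $d\omega_{k+1}\le\psi(r)\,d\omega_k$, where $\psi(r)=(1-r)^2(1+r/10)$. We have

$$\psi(r)\le1-r/8\quad(r\le1.8),\qquad\psi(r)\le1\quad(r\le1.9),\qquad\psi(r)\le r^3\quad(r\ge1.9).$$

Put $\Phi=\max\{1,w/|w_{k-1}|\}^2$ and $J=\Phi\,w^{-\beta}(1+1.9w)^{-d_k}\nu_{k-1}(X)$. For $r\ge1$ we have $(1-u/w_{k-1})^2\le4r^2\Phi$. Therefore

$$G_k\le4(1.9)^{5-\beta}J. \tag{3.2}$$

Now take $u\in X$ with $r\le1.8$. Put $r'=u/w_{k-1}$ and $\tilde\omega=u^{-\beta}(1+u)^{-d_k}\nu_{k-1}(\{u\})$. Note that $r^2\Phi\le4\max\{1,|r'|\}^2$.

- If $|1-r'|\ge1/2$, then $(1-r')^2\ge\max\{1,|r'|\}^2/9$. The loss at $u$ in step $k$ is thus at least $(r/8)(r^2\Phi/36)\tilde\omega$.
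- If $|1-r'|<1/2$, then $w_{k-1}>0$ and $r^3\Phi\le18$. Also $\tilde\omega\le(1+r'/10)\,\omega_{k-1}(\{u\})$. The loss at $u$ in step $k-1$ is at least $\omega_{k-1}(\{u\})/16\ge\tilde\omega/32$.

In both cases the loss is at least $r^3\Phi\tilde\omega/600$. By assumption (1),

$$B_{k-1}+B_k\ge(1.8)^{3-\beta}J/12000.$$

Together with (3.2), this gives (3.1) when $\beta$ is large enough. $\square$

**Lemma 3.2.** *Let steps $j,\dots,k-1$ be regular, with roots at least $\tau$. For $z\ge\tau$,*

$$\rho_k([\tau/8,z])\le C(z/\tau)^\beta\exp\Big(-\frac18\sum_{j\le i<k}\frac\tau{t_i}\Big)E_j(\tau), \tag{3.3}$$

$$\rho_k((0,z])\le C(z/\tau)^\beta E_j(\tau). \tag{3.4}$$

*Proof.* Restrict $\rho_l$ to $\lambda\ge\tau/8$ and divide it by $\prod_{j\le i<l}(1-\tau/(16t_i))^2$. In the variable $u=16\lambda/\tau-1$, these measures evolve as in Lemma 3.1, with $w_i=16t_i/\tau-1\ge15$.

If $\lambda\le12t_i/7$, then $u\le(12w_i+5)/7\le9w_i/5$. So Proposition 2.2(1) gives assumption (1). All the $d_i$ vanish, and $\max\{1,\lambda/\tau\}\le u\le16\lambda/\tau$. Lemma 3.1 now gives (3.3). The mass below $\tau/8$ does not increase, so (3.4) follows. $\square$

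A *stalled run* is a sequence of consecutive regular steps, renumbered $0,\dots,T$, such that $m_k\ge m_0/2$ for $0\le k\le T$. **Through Theorem 3.7, all times belong to one stalled run.** The active eigenvalues do not change during the run.

By (3.4) with $\tau=\lambda_1$ and $z=\lambda_n$,

$$m_0/2\le m_k\le C\kappa^\beta m_0. \tag{3.5}$$

Moreover,

$$t_j,\dots,t_k\ge\tau\quad\Longrightarrow\quad\sum_{i=j}^k\frac\tau{t_i}\le CL. \tag{3.6}$$

To see this, we may assume that $k>j$ and that $\tau$ is the least of these roots. Apply (3.3) at time $k-1$ with $z=\lambda_n$. Its left side is at least $m_{k-1}/12$ by Proposition 2.2(1), so (3.5) gives (3.6).

Set $\eta=1/(100n)$ and $W=C_0\log(nL)$. We choose $C_0$ so large that $W\ge80\log(5n)$ and, by (3.6),

$$t_j,\dots,t_k\ge e^Wz\quad\Longrightarrow\quad\sum_{i=j}^k\frac z{t_i}\le\frac1{100}\quad\text{and}\quad\prod_{i=j}^k\Big(1-\frac z{t_i}\Big)\ge\frac12. \tag{3.7}$$

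### 3.2. Spectral bands

An interval $H=[p,q]$ is a *band* if

- $p$ and $q$ are active;
- no active eigenvalue lies in $(p/(1+1/n),p)$ or in $(q,(1+1/n)q)$;
- some active eigenvalue $c$ satisfies $e^{2W}p\le c\le e^{-2W}q$.

The band is *heavy* at time $k$ if $\pi_k(H)>\eta$, and *light* otherwise. For bands $H=[p,q]$ and $H'$, we write $H\Subset H'$ if $[e^{-2W}p,e^{2W}q]\subset H'$.

**Lemma 3.3.** *If $H=[p,q]$ is light at time $k-1$, then one of the following holds.*

1. *$w=t_k/q-1\ge1/(4n)$ and $\pi_{k-1}(0<\lambda/q-1\le9w/5)\ge1/20$.*
2. *$w=1-t_k/p\ge1/(4n)$ and $\pi_{k-1}(0<1-\lambda/p\le9w/5)\ge1/20$.*

*Proof.* We drop the time indices. Since $c\notin[a,b]$, either $a>c$ or $b<c$.

Suppose that $a>c$. By (2.1), $\pi(\lambda<p)\le p/a\le\eta$, so $\pi(\lambda\le q)\le2\eta$. Hence

$$b/q\ge(1+1/n)(1-2\eta)\ge1+1/(2n).$$

Since $q\notin[a,b]$, it follows that $a>q$. Put $w=t/q-1$.

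Under (R3), Proposition 2.2(1) gives $\pi((q,t])\ge1/12-2\eta\ge1/20$, and so $w\ge1/n$. Under (R2), $w\ge\frac78(b/q-1)\ge7/(16n)$ and

$$\int_{\lambda>q}(\lambda/q-1)\,d\pi\le b/q-1+2\eta\le5w/4.$$

Markov's inequality then gives $\pi(0<\lambda/q-1\le9w/5)\ge1-25/36-2\eta\ge1/20$. Thus (1) holds under both rules, with $w\ge7/(16n)$.

Suppose that $b<c$. Inversion of $\lambda$ and $t$ exchanges the two means in (2.1) and the two formulas for $t$. The same argument therefore gives $w'=p/t-1\ge7/(16n)$ and $\pi(0<p/\lambda-1\le9w'/5)\ge1/20$. Applying the increasing concave map $\xi\mapsto\xi/(1+\xi)$ gives (2). $\square$

For the next three lemmas, fix an active eigenvalue $v$ and a number $Z$. All bands are assumed to lie in $[e^{2W}v,Z/2]$. Put

$$\Delta=\log(Z/v)\ge W,\qquad Y_k=\rho_k((0,Z]).$$

If $\theta_k(H)<1/16$ for such a band, then $12t_k/7\le Z$. Hence Proposition 2.2(1) gives

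$$\theta_k(H)<1/16\quad\Longrightarrow\quad m_{k-1}\le12Y_{k-1}. \tag{3.8}$$

The next lemma bounds from below the mass left in a band, however long the band has been light.

**Lemma 3.4.** *Let $s<k$. Let $H=[p,q]$ be heavy at time $s$ and light at all times strictly between $s$ and $k$. Put*

$$\theta=\min\{\theta_i(H):i\in\{s,s+1\},\ i<k\},\qquad\underline m=\min\{m_i:s\le i<k,\ t_{i+1}>v\}.$$

*Then $\rho_k(H)\ge e^{-C\Delta}\theta^4\underline m$.*

*Proof.* Since $b_{s+1}\ge\eta p>v$ and $v$ is active, we have $t_{s+1}>v$. Thus $\underline m\le m_s$, and the assertion is immediate for $k\le s+2$.

Let $k>j:=s+2$, and put $P_l(\lambda)=\prod_{j\le i<l}(1-\lambda/t_i)$. Lemma 3.3 applies to all steps $j\le i<k$. We claim that

$$P_k(z)^2\ge e^{-CW}\Gamma\quad\text{for }z\in\{p,q\},\qquad\text{where }\Gamma=\min\{1,\underline m/E_j(q)\}. \tag{3.9}$$

For $z=q$, restrict to $\lambda>q$ and put $u=\lambda/q-1$, $w_i=t_i/q-1$. For $z=p$, restrict to $\lambda<p$ and put $u=1-\lambda/p$, $w_i=1-t_i/p$. In both cases the measures $\nu_l=\rho_l/P_l(z)^2$ evolve as in Lemma 3.1, and assumption (1) follows from Lemma 3.3.

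Assumption (2) also holds. For $z=q$, a negative $w_i$ lies in $(-1,-1/2]$, and Bernoulli's inequality applies. For $z=p$, we use $u\le2\log(1+u)$ on $[0,1]$.

Since $|w_j|\ge1/(4n)$ and $u\ge\max\{1,\lambda/q\}/(2n)$, the right side in Lemma 3.1 is at most $Cn^\beta E_j(q)$.

Call $i\in[j,k)$ *good* if $0<w_i\le e^W$, $t_i>v$, and either $i=j$ or $d_{i-1}\le1$. For a good $i>j$, the measure $\rho_{i-1}$ has mass at least $\underline m/20$ in $0<u\le2e^W$. Lemma 3.1 at time $i-1$ then gives $P_{i-1}(z)^2\ge e^{-CW}\Gamma$. Every factor $|1-z/t_i|$ is at least $1/(5n)$. Consequently, including the case $i=j$,

$$P_{i+1}(z)^2\ge e^{-CW}\Gamma\quad\text{for every good }i. \tag{3.10}$$

*Case (a): $z=p$.* By (3.7), a string of consecutive roots above $q$ increases $d_i$ by at most $1/10$. A root below $p$ has $\delta_i=-1/10$. Hence $d_i\le1/10$ throughout, and every index with $p/10\le t_i<p$ is good.

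After the last such index, or from time $j$ if there is none, each root below $p$ multiplies $|P_l(p)|$ by at least $9$. Each string of roots above $q$ multiplies it by at least $1/2$. So (3.10) gives (3.9).

*Case (b): $z=q$.* Choose $l\in[j,k]$ minimizing $|P_l(q)|$. It suffices to bound this minimum. For every step,

$$10\log(5n)\,\delta_i\le\log|1-q/t_i|.$$

Indeed, for $t_i>q$ this follows from $\log(1+1/w_i)\le\log(5n)\min\{1,1/w_i\}$. For $t_i<p$, we have $\delta_i\le8$ and the right side is at least $W$. By minimality, every sum $\delta_i+\dots+\delta_{l-1}$ is nonpositive. Hence $d_l=0$.

If all roots in $[j,l)$ exceed $e^Wq$, then $|P_l(q)|\ge1/2$ by (3.7). Otherwise let $i<l$ be the last index with $t_i\le e^Wq$. By (3.7), $|P_l(q)|\ge|P_{i+1}(q)|/2$. Minimality therefore excludes $t_i<p$, so $0<w_i\le e^W$. If $i>j$, then (3.7) also gives $d_{i-1}\le d_l+2/10+1/100\le1$. Thus $i$ is good, and (3.10) gives (3.9).

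The polynomial $P_k$ has only real zeros, and none lies in $H$. Hence $\log|P_k|$ is concave on $H$, and (3.9) holds for every $z\in H$.

It remains to account for steps $s$ and $s+1$. Let $\Theta=\prod_{i=s}^{s+1}\max\{1,p/t_i\}^2\ge1$. For active $\lambda\in H$, these two steps satisfy $|1-\lambda/t_i|\ge\frac12\theta\max\{1,p/t_i\}$. For all $\lambda$, they satisfy $|1-\lambda/t_i|\le\max\{1,q/t_i\}\max\{1,\lambda/q\}$. Therefore

$$\rho_j(H)\ge\eta\,\theta^4\Theta m_s/16,\qquad E_j(q)\le(q/p)^4\Theta m_s.$$

Substituting these bounds into $\rho_k(H)\ge e^{-CW}\Gamma\rho_j(H)$ completes the proof. $\square$

Long steps amplify this remaining mass. This limits how many can occur while a larger band stays light.

**Lemma 3.5.** *Let $1\le j\le s\le l-2$ and $0<F\le Y$. Suppose that $t_i\ge\tau$, $E_i(\tau)\ge F$ and $Y_i\le Y$ for $j-1\le i\le l$. Let $H=[p,q]\Subset H'$. Suppose that $H$ is heavy at some time in $[j,s]$, and that $H'$ is light at all times strictly between $s$ and $l$. Then*

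$$R:=\sum_{s+2\le i<l}\log^+(p/t_i)\le C\big(\Delta+\log(Y/F)\big).$$

*Proof.* Proposition 2.2(2) and (3.8) give $\theta_i(H)\ge F/(192Y)$ for $j\le i<l$. Apply Lemma 3.4 from the last time in $[j,s]$ at which $H$ is heavy. Since $\underline m\ge F$,

$$\rho_{s+2}(H)\ge e^{-C\Delta}(F/Y)^4F.$$

By Lemma 3.3, the roots $t_{s+2},\dots,t_{l-1}$ lie outside $H'$. A root below $H'$ multiplies the mass of $H$ by at least $(p/t_i-1)^2\ge4p/t_i$. A string of roots above $H'$ multiplies it by at least $1/4$, by (3.7). Hence $Y\ge\rho_l(H)\ge\frac14e^R\rho_{s+2}(H)$, which proves the bound. $\square$

We can now show that a very long step must be preceded by a much larger decrease.

**Lemma 3.6.** *There are absolute constants $C_1\ge1$ and $M$ with the following property. Let $H_r\Subset H_r'$, $1\le r\le M$, be bands, with the $H_r'$ separated from one another by ratios of at least $2$. Let $1\le j\le l$ and $\tau=6t_{l+1}/7$. Suppose that*

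1. *$t_i\ge\tau$ for $j-1\le i\le l$;*
2. *$D:=\log(v/\tau)\ge C_1\Delta$;*
3. *each $H_r$ is heavy at some time in $[j,l]$.*

*Then $m_l\le e^{-3\beta D}Y$, where $Y=\max_{j-1\le i\le l}Y_i$.*

*Proof.* By (1), the mass in $(0,2\tau]$ does not increase. Proposition 2.2(1) at step $l+1$ therefore gives

$$\rho_i((0,2\tau])\ge m_l/12,\qquad E_i(\tau)\ge F:=m_l/192\qquad(j-1\le i\le l).$$

In particular $Y\ge F$. If $t_{i+1}>v$ at one of these times, then $a_{i+1}>v$. So $\pi_i((0,2\tau])\le2\tau/v$ by (2.1), and

$$m_i\ge e^Dm_l/24. \tag{3.11}$$

Since $t_{l+1}<v$, we have $b_{l+1}<v$. By Markov's inequality, every $H'_r$ is light at time $l$. Let $s_r\in[j,l)$ be the last time before $l$ at which it is heavy. Apply Lemma 3.4 to $H'_r$, using (3.11) and $\rho_l(H'_r)\le m_l$. This gives $\theta^4\le24e^{C\Delta-D}$. For large $C_1$, there is consequently an index $k_r\in\{s_r,s_r+1\}$, $k_r<l$, with

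$$\theta_{k_r}(H'_r)\le e^{-D/5}<1/16. \tag{3.12}$$

The indices $k_r$ are distinct because the bands are separated.

Relabel so that $s=s_1$ is the least of the $s_r$, and write $H_1=[p,q]$. Take $M=2M'+4$. Among the $k_r$, select $M'+1$ indices that are at least $s+3$ and differ pairwise by at least $2$. Put $U=\log(Y/F)$. Lemma 3.5 for $H_1\Subset H_1'$ gives $R\le C(\Delta+U)$.

Let $k<k'$ be consecutive selected indices, and put $\tau'=\min\{p,t_{k-1},\dots,t_{k'-2}\}$. By (3.8), (3.4), Proposition 2.2(2) and (3.12),

$$m_{k'-1}\le12Y_{k'-1}\le C(Z/\tau')^\beta E_{k+1}(\tau')\le Ce^{\beta\Delta}(p/\tau')^\beta e^{-D/5}m_{k-1}.$$

We fix $C_1$, independently of $M$, so that $Ce^{\beta\Delta-D/5}\le e^{-D/6}$.

The index ranges $[k-1,k'-2]$ are disjoint subsets of $[s+2,l)$. Hence the product of the ratios $p/\tau'$ is at most $e^R$. The first selected index has $m_{k-1}\le12Y$, and the last has $m_{k-1}\ge F$. Multiplying the $M'$ inequalities gives

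$$F\le12Ye^{\beta R-M'D/6},\qquad\text{so}\qquad M'D\le C(\Delta+U).$$

Here $C$ is independent of $M'$, and $\Delta\le D$. A sufficiently large $M'$ therefore gives $U\ge3\beta D+\log192$, which is the assertion. $\square$

### 3.3. Iteration complexity

**Theorem 3.7.** *Every stalled run has $T\le(nL)^{C\log L}$.*

*Proof.* Call an eigenvalue $\lambda$ *seen* by time $k$ if $\pi_i(\{\lambda\})\ge1/(12n)$ for some $1\le i\le k$. The set of seen eigenvalues is nonempty and increases with $k$. Thus $[1,T]$ splits into at most $n$ periods on which this set is constant. It suffices to bound the length of one period $[T_0,T_0']$. By Proposition 2.2(1), each root $t_k$ with $T_0<k\le T_0'$ is within a factor $7$ of a seen eigenvalue.

*(a) Roots confined to few scales.* Suppose that consecutive roots lie in a union of $K$ intervals, each with endpoint ratio at most $49e^{3W}$. By (3.6), at most $CLe^{3W}$ of them lie in the interval with the least left endpoint. These divide the sequence into strings that use only $K-1$ intervals. By induction, the length of the sequence is less than

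$$Q=(CLe^{3W})^K. \tag{3.13}$$

This is the same kind of nested count as in [8].

*(b) Choice of bands.* Let $z_1$ be the largest seen eigenvalue. Let $z_{i+1}$ be the largest seen eigenvalue not exceeding $e^{-3W}z_i$, for as long as one exists. Every seen eigenvalue lies in some interval $(e^{-3W}z_i,z_i]$.

Let $K_0\ge2$ be the least integer with $(1+1/(4C_1))^{K_0-1}\ge L$, and put $K=7MK_0+1$. Then $K\le C\log L$ and $Q\le(nL)^{C\log L}$. If there are fewer than $K$ points $z_i$, part (a) bounds the period. We may therefore assume that $z_K$ exists.

Call a step *long* if its root is at most $7z_K$. By (a), any $Q$ consecutive steps in $(T_0,T_0']$ include a long one.

Put $h_i=\log(z_{7Mi+1}/z_K)$. Since $h_0\le L$ and $h_{K_0-1}>1$, some $0\le i\le K_0-2$ satisfies

$$h_i-h_{i+1}\le h_{i+1}/(4C_1).$$

For this $i$, take $v=z_{7M(i+1)+1}$ and $Z=6z_{7Mi+1}$. Then $\Delta\le L$ and $\Delta\le2(h_i-h_{i+1})$. The root $t$ of any long step satisfies

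$$\log\frac{7v}{6t}\ge h_{i+1}-\log6\ge\frac{h_{i+1}}2\ge C_1\Delta. \tag{3.14}$$

Starting from an active eigenvalue $z$, move down through the active eigenvalues while consecutive ratios are less than $1+1/n$. Call the last one reached $z^-$, and define $z^+$ by moving up in the same way. There are at most $n$ eigenvalues, so $z/e\le z^-\le z\le z^+\le ez$.

Split $z_{7Mi+1},\dots,z_{7M(i+1)}$ into $M$ groups of seven consecutive points. If the $r$th group is $c_1<\dots<c_7$, define

$$H_r^0=[c_3^-,c_5^+],\qquad H_r=[c_2^-,c_6^+],\qquad H'_r=[c_1^-,c_7^+].$$

These are bands in $[e^{2W}v,Z/2]$, with $H_r^0\Subset H_r\Subset H_r'$. The $H_r'$ are separated as Lemma 3.6 requires.

*(c) Each $H_r$ is often heavy.* The band $H_r^0$ contains a seen eigenvalue, so it was heavy at some time in $[1,T_0]$. Suppose that $H_r$ is light strictly between times $s\ge T_0$ and $l\ge s+2$. Apply Lemma 3.5 to $H_r^0\Subset H_r$, with

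$$j=1,\qquad\tau=\lambda_1,\qquad F=m_0/(2\kappa^4),\qquad Y=C\kappa^\beta m_0.$$

It gives $R\le CL$. Each long step in $[s+2,l)$ contributes at least $1$ to $R$. Hence there is an integer $T_1\le CLQ$ such that any $T_1$ consecutive times of the period include a long step and a heavy time for each $H_r$.

*(d) Decrease.* Put $T_2=\lceil10L\rceil(T_1+2)$, and let $T_0+T_2\le k\le T_0'$. Start from the index $i$ of a least root in $[k-T_1,k)$. This step is long. If the least root in $[i-T_1-1,i)$ is smaller than $6t_i/7$, replace $i$ by its index and repeat. All roots lie in $[\lambda_1,\lambda_n]$, so at most $7L$ replacements occur.

Write the final index as $l+1$, and put $j=l+1-T_1$ and $\tau=6t_{l+1}/7$. Then $j-1\ge k-T_2$, step $l+1$ is long, and all roots in $[j-1,k)$ are at least $\tau$. By (c) and (3.14), Lemma 3.6 applies. Combining it with (3.4) gives

$$Y_k\le Ce^{\beta(\Delta+D)}m_l\le Ce^{-\beta D}\max_{j-1\le i\le l}Y_i\le\frac12\max_{k-T_2\le i<k}Y_i .$$

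In the last inequality $C$ is the constant of (3.4), and we use $D\ge W$ with $C_0$ large.

By induction and (3.5), $Y_k\le C\kappa^\beta2^{-r}m_0$ whenever $T_0+rT_2\le k\le T_0'$. However, every long step $k$ has $Y_{k-1}\ge m_{k-1}/12\ge m_0/24$. The period therefore has length at most $CLT_2\le CL^3Q$. Adding the lengths of at most $n$ periods proves the theorem. $\square$

**Theorem 3.8.** *There is an absolute constant $C$ such that the following holds. Let Algorithm 1 be applied in exact arithmetic to any problem (1.1), from any $x_0$, and let $0<\varepsilon<1$. Then*

$$\|g_k\|\le\varepsilon\|g_0\|\qquad\text{for all }k\ge(nL)^{C\log L}\log(2/\varepsilon),$$

*where $g_k=0$ after termination.*

*Proof.* Rule (R1) removes an active eigenvalue permanently, so it is used at most $n$ times. Rule (R0) is used only for $k<n$. Thus at most $3n+1$ steps are not regular, and each multiplies $m_k$ by at most $\kappa^2$.

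Let $T_*\le(nL)^{C\log L}$ be an integer exceeding the bound in Theorem 3.7. If steps $j,\dots,j+T_*$ are regular, then $m_{j'}<m_j/2$ for some $j<j'\le j+T_*$. Apply this repeatedly within a string of $T$ regular steps, and use (3.4) on the final part. The string multiplies $m_k$ by at most $C\kappa^\beta2^{-T/T_*}$.

There are at most $3n+1$ maximal strings of regular steps. Since $\lambda_1\|g_k\|^2\le m_k\le\lambda_n\|g_k\|^2$, we obtain

$$\|g_k\|^2\le e^{CnL}\,2^{-k/T_*}\|g_0\|^2. \tag{3.15}$$

The assertion follows on enlarging $C$. $\square$

**Corollary 3.9.** *In the setting of Theorem 3.8,*

$$\limsup_{k\to\infty}\|g_k\|^{1/k}\le\exp\big(-(nL)^{-C\log L}\big).$$

*If $\kappa\to\infty$ and $\log n=o(\log\kappa/\log\log\kappa)$, then $\kappa^{o(1)}\log(2/\varepsilon)$ iterations suffice, uniformly in the spectrum and the starting point.*

*Proof.* The first statement follows from (3.15). Under the second hypothesis, $\log(nL)\log L=o(\log\kappa)$. $\square$

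## 4. Comparison with existing weights

The following observation extends the known balanced orbit of the BB method (see [10, 14]). It covers BB1, BB2, all fixed weights, the geometric mean and the composite step of Li and Wan.

**Proposition 4.1.** *Suppose that a step size of the form (1.2) is a fixed continuous function of $\alpha_k^{\rm BB1}$ and $\alpha_k^{\rm BB2}$. For every $A$ with $\kappa>1$, there are $x_0\ne x_*$ and $\alpha_0\in[1/\lambda_n,1/\lambda_1]$ for which $\|g_k\|\le\varepsilon\|g_0\|$ requires $k\ge\frac12(\kappa-1)\log(1/\varepsilon)$.*

*Proof.* Let $v_1$ and $v_n$ be unit eigenvectors for $\lambda_1$ and $\lambda_n$, and take $g_0=v_1\cos\phi+v_n\sin\phi$. As $\phi$ goes from $0$ to $\pi/2$, the step $\alpha_1$ varies continuously from $1/\lambda_1$ to $1/\lambda_n$. Choose $\phi$ so that $\alpha_1=2/(\lambda_1+\lambda_n)$, and set $\alpha_0=\alpha_1$.

This step multiplies the moduli of both components by $(\kappa-1)/(\kappa+1)$. It therefore leaves both BB step sizes unchanged and is repeated at every iteration. Finally, $\log\frac{\kappa+1}{\kappa-1}\le\frac2{\kappa-1}$. $\square$

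The worst-case iteration count of these rules is thus exponential in $\log\kappa$, already for $n=2$. Algorithm 1 chooses from the same interval of step sizes and has a quasi-polynomial count. In the regime of Corollary 3.9, its count is also asymptotically below the order $\sqrt\kappa\log(1/\varepsilon)$ of Chebyshev iteration.

## 5. Conclusions

For strictly convex quadratics in exact arithmetic, the weights in the composite BB step size can be chosen so that the iteration count is quasi-polynomial in $n$ and $\log\kappa$. The linear dependence on $\kappa$ of the familiar rules therefore comes from their weights, and is not forced by the requirement that the step lie between the two BB step sizes.

The constants in the proof are very large, and the rule needs a spectral decomposition, so we make no claim of numerical efficiency. We also do not know whether the exponent $C\log L$ can be replaced by a constant. It enters only in part (b) of the proof of Theorem 3.7, where the logarithmic gaps between eigenvalues may shrink geometrically towards the bottom of the spectrum.
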